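# Can Significant Preference Shifts Be Tracked Without Logarithmic Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed dueling bandits whose preferences change over time. Under strong stochastic transitivity and the stochastic triangle inequality, Suk and Agarwal (2023) bounded the dynamic regret by $O(\log^3T\sum_i\sqrt{K(\tau_{i+1}-\tau_i)})$, where the $\tau_i$ are the unknown significant shifts. We remove the factor $\log^3T$ entirely. Our algorithm knows only $K$, and its expected dynamic regret is $O(\sum_i\sqrt{K(\tau_{i+1}-\tau_i)})$ at every horizon. Up to an absolute constant, this is the rate of a learner that is told when the shifts occur. In particular, the minimax rate $\sqrt{K(\tilde L+1)T}$ for $\tilde L$ significant shifts is attained adaptively. The same results follow for ordinary multi-armed bandits.

## 1 Introduction

In the dueling bandit problem (Yue et al., 2012), a learner picks two of $K$ arms in each round and sees a noisy comparison between them. The model suits ranking and recommendation, where users compare options more readily than they score them. Since tastes drift, it is natural to let the preferences vary and to measure *dynamic regret* against the best arm of each round.

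Many changes are harmless. Suk and Kpotufe (2022) therefore count a shift as *significant* only when every arm has suffered large regret on some interval. Kleine Buening and Saha (2023) brought this notion to dueling bandits, under the condition SST∩STI recalled in Section 2. Suk and Agarwal (2023) then obtained the right dependence on $K$, with the bound

$$\mathbb E[\mathrm{DR}(T)]\le C\log^3(T)\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)}.$$

To our knowledge this is still the best guarantee for the problem. The sum alone is what a learner pays if it knows the shifts $\tau_i$ and restarts at each one. The factor $\log^3T$ is thus an upper bound on the price of not knowing them.

**Question.** *Must this price grow with $T$ or with $K$?*

### 1.1 Our Contributions

We show that it need not grow with either.

**Theorem 1** (Informal). *Under SST∩STI, one algorithm whose only input is $K$ has expected dynamic regret $O(\sum_i\sqrt{K(\tau_{i+1}-\tau_i)})$ for all $T$.*

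This implies the rate $O(\sqrt{K(\tilde L+1)T})$, and it is much stronger when phases have unequal lengths. For example, take $K=2$, one long phase, and $\sqrt T$ phases of bounded length. Our bound is $O(\sqrt T)$, whereas the rate in terms of $\tilde L$ is $T^{3/4}$. A matching lower bound holds for every list of phase lengths that are at least $K$. We also obtain a logarithm-free bound in terms of variation, and we remove the logarithms from the bound of Suk and Kpotufe (2022) for multi-armed bandits.

**Key Challenge and Novelty.** Earlier algorithms explore at about $\log T$ time scales and pay for each one. They also act only when a single interval shows a gap large enough to survive a union bound. We design an exploration routine whose costs are summable over scales, and we combine weak evidence from nearby intervals, even across shifts. Section 5.1 describes these ideas.

### 1.2 Related Work

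**Dueling bandits.** Letting bandit learners play against each other goes back to Ailon et al. (2014), and Saha and Gaillard (2022) used it to obtain $O(\sqrt{KT})$ static regret. Saha and Gupta (2022) treated dynamic regret when the amount of change is known. Suk and Agarwal (2023) showed that neither SST nor STI alone allows significant shifts to be tracked. Their later paper (2024) studies Borda regret and a wider class of preferences, with rates of order $T^{2/3}$.

**Non-stationary multi-armed bandits.** Random exploration at many scales is due to Auer et al. (2019) and Chen et al. (2019), and was developed by Wei and Luo (2021) and Suk and Kpotufe (2022). We keep their square-root sampling rates. Zhang (2026) obtained switching regret $O(\sqrt{(S+1)KT}\log^4T)$ against an oblivious adversary for an unknown number $S$ of switches. As in that work, we separate learning rounds from testing rounds at random. With full information, Pasteris et al. (2024) attain the optimal regret on all segmentations at once, with no logarithm of the horizon. Our learners use Tsallis-entropy mirror descent (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) and implicit exploration (Neu, 2015).

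## 2 Problem Formulation

There are $K\ge2$ arms. Matrices $P_1,P_2,\dots\in[0,1]^{K\times K}$ with $P_t(a,b)+P_t(b,a)=1$ are fixed in advance. Put $\delta_t(a,b)=P_t(a,b)-\frac12$. In round $t$ the learner chooses $(i_t,j_t)$ and sees $Y_t\in\{\pm\frac12\}$, drawn independently with mean $\delta_t(i_t,j_t)$. The first arm *loses* if $Y_t=-\frac12$.

**Conditions on Preference Matrix.**

**Definition 1** (SST∩STI). Each round has a total order $\succeq_t$ such that, whenever $a\succeq_tb\succeq_tc$,
$$\max\{\delta_t(a,b),\delta_t(b,c)\}\le\delta_t(a,c)\le\delta_t(a,b)+\delta_t(b,c).$$

**Regret Notion.** Let $a_t^*$ be the top arm and $r_t(a)=\delta_t(a_t^*,a)\in[0,\frac12]$. Define
$$\mathrm{DR}(T)=\sum_{t=1}^T\frac{r_t(i_t)+r_t(j_t)}2 .$$
We extend $r_t$ and $\delta_t$ to distributions over arms by taking expectations. Definition 1 is used only through the following lemma, whose left inequality is due to Suk and Agarwal (2023).

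**Lemma 2.** *For all arms or distributions $a,b$,*
$$r_t(b)-2r_t(a)\le\delta_t(a,b)\le r_t(b).\tag{1}$$

*Proof.* By linearity it suffices to consider arms. If $a\succeq_tb$, then $r_t(b)-r_t(a)\le\delta_t(a,b)\le r_t(b)$. Otherwise $-r_t(a)\le\delta_t(a,b)\le0$ and $r_t(b)\le r_t(a)$. ∎

**Measure of Non-Stationarity.**

**Definition 2** (Significant shifts). Let $\tau_0=1$. Let $\tau_{i+1}$ be the first $t$ such that every arm $a$ satisfies $\sum_{v=t_1}^{t_2}r_v(a)\ge\sqrt{K(t_2-t_1)}$ for some $\tau_i\le t_1<t_2\le t$. Let $\tilde L$ be the number of shifts up to round $T$, and set $\tau_{\tilde L+1}=T+1$.

**Definition 3** (Safe partitions). An arm $u$ is *safe* on an interval $I$ if $\sum_{t\in I'}r_t(u)\le\sqrt{K|I'|}$ for every subinterval $I'$. A partition of $[1,T]$ into intervals, called *phases*, is *safe* if every phase has a safe arm.

The intervals $[\tau_i,\tau_{i+1})$ form a safe partition, by the minimality of $\tau_{i+1}$.

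## 3 Hardness for Given Phase Lengths

The standard bandit lower bound, applied phase by phase, fixes the target.

**Theorem 3.** *Fix any algorithm and any partition $\mathcal P$ of $[1,T]$ into intervals of length at least $K$. Some SST∩STI environment that is constant on each interval has $\mathbb E[\mathrm{DR}(T)]\ge\frac1{32}\sum_{I\in\mathcal P}\sqrt{K|I|}$.*

*Proof.* Choose the matrices one interval at a time. On an interval of length $\ell$, let $\Delta=\frac18\sqrt{K/\ell}$. Alternative $u\in[K]$ has $\delta(a,b)=\Delta(\mathbf 1\{a=u\}-\mathbf 1\{b=u\})$, and the null has $\delta=0$. Let $N_u$ count the appearances of $u$ among the $2\ell$ chosen arms. The KL divergence from the null to alternative $u$ is at most $4\Delta^2\mathbb E_0N_u$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_u\frac{\mathbb E_uN_u}{2\ell}\le\frac1K+2\Delta\sqrt{\ell/K}\le\frac34 .$$
So some $u$ forces regret at least $\Delta\ell/4$ on the interval. ∎

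In these environments $\mathcal P$ is safe and $\tilde L\le|\mathcal P|-1$.

## 4 Dynamic Regret Upper Bounds under SST/STI

**Theorem 4.** *There is an absolute constant $C$ with the following property. Under SST∩STI, or merely under (1), Algorithm 1 satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le C\sum_{I\in\mathcal P}\sqrt{K|I|}$$
*for every $T$ and every safe partition $\mathcal P$ of $[1,T]$. In particular,*
$$\mathbb E[\mathrm{DR}(T)]\le C\sum_{i=0}^{\tilde L}\sqrt{K(\tau_{i+1}-\tau_i)}\le C\sqrt{K(\tilde L+1)T}.$$

**Corollary 5** (Regret in terms of variation). *Let $v_t=\max_a|P_t(a_t^*,a)-P_{t-1}(a_t^*,a)|$ and $V_T=\sum_{t=2}^Tv_t$. Then $\mathbb E[\mathrm{DR}(T)]=O(\sqrt{KT}+(KV_T)^{1/3}T^{2/3})$.*

*Proof.* By (1), $r_t(a)\le\delta_{t-1}(a_t^*,a)+v_t\le r_{t-1}(a)+v_t$. Split $[1,T]$ greedily into maximal intervals $I=[t_1,t_2]$ with $\sum_{t_1<t\le t_2}v_t\le\sqrt{K/|I|}$. Then $a^*_{t_1}$ is safe on $I$. Every interval but the last has $V_I:=\sum_{t_1<t\le t_2+1}v_t>\sqrt{K/(2|I|)}$, and so $\sqrt{K|I|}\le2(KV_I)^{1/3}|I|^{2/3}$. Apply Theorem 4 and Hölder's inequality. ∎

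**Corollary 6** (Multi-armed bandits). *Theorem 4 also holds for $K$-armed bandits with rewards in $[0,1]$ and means $\mu_t$ fixed in advance, where $r_t(a)=\max_b\mu_t(b)-\mu_t(a)$.*

*Proof.* To simulate a duel $(a,b)$, pull one of the two arms uniformly at random, and declare it the winner with probability equal to its reward. This gives $\delta_t(a,b)=(\mu_t(a)-\mu_t(b))/2$, which satisfies Definition 1. Safe arms stay safe, and the expected bandit regret is twice the expected dueling regret. ∎

## 5 Algorithm

The algorithm runs in episodes. Within an episode, a base learner plays on a shrinking set of active arms, while two monitors look for evidence against it.

### 5.1 Difficulty of Removing the Logarithms

*Exploration.* Over $n$ rounds, exploring at any one scale can cost $\sqrt{Kn}$. Our exploration routine starts with a raised learning rate, so it quickly drops arms that are very bad for its scale. We show that no environment can then be expensive at many scales at once.

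*Confidence.* On an interval of length $m$ we must respond to regret of order $\sqrt{Km}$, so each test errs with constant probability. We therefore act on clusters of positive tests. Noise seldom forms such clusters. Regret that avoids forming them can be charged to the phase boundaries.

*Eviction.* Emptying the active set takes up to about $\log K$ reductions. We restart the base learner more often as the set shrinks, which lets a coarse monitor test it directly on long intervals. Evictions then need only short intervals, and their costs decay geometrically.

### 5.2 Windows, Frames and Challengers

Consider an episode of nominal length $n=4^D\ge K$, with rounds numbered $1,\dots,n$. Put $h=\sqrt{Kn}$. For $0\le j\le D$ let
$$m_j=4^{-j}n,\qquad k_j=\lfloor j/16\rfloor,\qquad q_j=2^{-j/2}/10 .$$
Let $Z$ be a large absolute constant, fixed in Appendix A.4.

**Windows.** Draw $\sigma$ uniformly from $\{0,\dots,n-1\}$. The *windows of level $j$* are the intervals $\sigma+zm_j+\{1,\dots,m_j\}$ with $z\in\mathbb Z$. They form a 4-ary forest under inclusion. The *size* of a window is $s(J)=\sqrt{K|J|}=2^{-j}h$, and the size of a family is the sum over its members.

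The $\ell$-th round $t$ of a level-$j$ window $J$ belongs to *layer* $\lambda=\min\{k_j,\lfloor\log_4(m_j/\ell)\rfloor\}$. It has weight $w_t=2^{\lambda/2}$ and rate $\eta_t=w_t/\sqrt{m_j}$. The rates are nonincreasing and at most 1. Layer $\lambda$ lies within the first $4^{-\lambda}m_j$ rounds, so
$$\sum_{t\in J}\eta_t^2\le2,\qquad\sum_{t\in J}w_tr_t(u)\le4s(J)\quad\text{if $u$ is safe on $J$}.\tag{2}$$

**Frames.** A *$j$-frame* $Q$ is a window of level $j-k_j$, labelled with $j$. Its *cells* are its $4^{k_j}$ subwindows of level $j$. Every window is a cell of exactly one frame, which we call its frame.

For a set $\mathcal C$ of cells of $Q$, let $\operatorname{an}(\mathcal C)$ count the windows contained in $Q$ that strictly contain a member of $\mathcal C$. A nonempty $\mathcal C$ is *dense* if $\operatorname{an}(\mathcal C)\le96|\mathcal C|$.

Let $J_1<\dots<J_f$ be cells of $Q$. For $l<f$, let $d_l$ count the windows that strictly contain $J_l$ and do not contain $J_{l+1}$. Put $d_f=k_j$, so that $\sum_ld_l=\operatorname{an}(\{J_1,\dots,J_f\})$. The sequence is a *chain* if $d_1+\dots+d_l\le24l$ for all $l<f$. It is a *complete chain* if this also holds for $l=f$. Complete chains are dense.

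**Challengers.** A challenger works on a set $G$ of rounds in a window $J$. It has a *reference* $\beta=(\beta_t)$ and a set $S$ of at most $K$ *candidates* $c=(c_t)$. All of these are sequences of distributions over arms. It maintains $p_t(c)=x_t(c)^{-2}$, initially $1/(2|S|)$.

In each round of $G$ it gets a turn with probability $\frac12$. On its turn it picks $c_t$ with probability $2p_t(c)$, and picks $\beta_t$ with the remaining probability. It duels a draw from its pick against an independent draw from $\beta_t$. After every round of $G$, whether or not it had a turn, it sets
$$\hat\delta_t(c)=\frac{\mathbf 1\{c\text{ was picked and lost}\}}{p_t(c)}-\frac12,\qquad x_{t+1}(c)=x_t(c)+\eta_t\hat\delta_t(c)+\mu_t .$$
Here $\mu_t\ge0$ is the least value for which $\sum_cp_{t+1}(c)\le\frac12$. Its *score* is $X=\sum w_tY_t$, summed over its turns.

### 5.3 Non-Stationary Algorithm

An episode is divided into *stages*. A stage has a fixed active set $A$ and a parameter $g=\lfloor\log_{16}(K/|A|)\rfloor\le D/2$. There are four tasks.

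**Base learner.** The *periods* of a stage are its intersections with the windows of level $2g$. Put $N=16^{-g}n$ and $\gamma=(|A|N)^{-1/2}$. At the start of each period, the distribution $b_t$ is reset to uniform on $A$. In its rounds, the learner duels independent draws $a,a'\sim b_t$ and sets
$$\hat\ell_t(c)=\frac{\mathbf 1\{c=a,\ a\text{ loses}\}}{b_t(c)+\gamma},\qquad b_{t+1}(c)^{-1/2}=b_t(c)^{-1/2}+N^{-1/2}\hat\ell_t(c)+\mu_t,$$
where $\mu_t$ normalizes $b_{t+1}$. In other rounds $\hat\ell_t=0$.

**Audit.** Each arm has an account $z_a$, which is zero at the start of the episode. In its rounds, the audit draws $a$ uniformly from $[K]$. If $a$ is active and unexpired, it duels a draw from $b_t$ against $a$ and sets $z_a\leftarrow\max\{0,z_a+Y_t\}$. Once $z_a>Zh/K$, the arm *expires* and is *marked*. The *stand-in* $\tilde a_t$ equals $a$ up to the round of expiry, and equals $b_t$ afterwards.

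**Rules common to both monitors.** Each monitor independently *selects* each $j$-frame starting in $[1,n]$ with probability $q_j$. Each of its rounds goes to the selected frame with the largest $j$ that contains the round. So a cell $J$ of a $j$-frame works on the set $G_J$ of the monitor's rounds in $J$ that lie in no selected frame with larger $j$.

With probability $4^{k_j}2^{-j/2}$, a selected frame receives a uniformly random cell as its *seed*. Overall, each cell is the seed with probability $2^{-j}/10$.

The monitor *examines* the seed. It examines a later cell $J$ if there is a chain from the seed to $J$ whose other members were all found positive. To examine a cell is to run an *external* challenger on it, with the $K$ arms as candidates. The cell is *positive* if
$$X^{\rm ex}-X^{\rm in}\ge Zs(J),$$
where $X^{\rm ex}$ is the external score and $X^{\rm in}$ is defined below. In the last round of the frame, the monitor raises an *alarm* if a complete chain of positive cells starts at the seed. Every cell of such a chain will have been examined.

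**Coarse monitor.** A window is *coarse* if it starts in a stage whose $g$ exceeds its level. This monitor uses the reference $\beta_t=b_t$ and sets $X^{\rm in}=0$. It skips cells that are not coarse and treats them as not positive. Its frames may span several stages.

**Fine monitor.** This monitor uses the $j$-frames with $j\ge g$ that start in the current stage, and abandons them when the stage ends. Its reference is the stand-in of a uniformly random member of $A$.

On every cell of a selected frame it runs an *internal* challenger, whose candidates are the stand-ins of $A$ and whose score is $X^{\rm in}$. A fair coin gives each turn to the internal or the external challenger. For $a\in A$, let $X_a=|A|\sum w_tY_t$, summed over the internal turns in which the reference drew $a$. The cell *accuses* $a$ if $X_a\ge Zs(J)$. In the last round of the frame, every arm accused by a dense set of cells is marked.

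> **Algorithm 1.** Start with $n=1$ and repeat the following episode.
>
> 1. If $n<K$, play arbitrarily for $n$ rounds and go to step 4.
> 2. Draw $\sigma$, set $A=[K]$, and clear all accounts and marks.
> 3. For $n$ rounds, or until an alarm:
>    - Give the round to one of the four tasks, uniformly at random. If that task has no duel to play, duel two draws from $b_t$ and ignore the result.
>    - Process the frames that end in this round.
>    - If at least a third of $A$ is marked, delete the marked arms and begin a new stage. If no arm is left, raise an alarm.
> 4. After an alarm set $n=1$. Otherwise multiply $n$ by 4.

Since $(3/2)^7>16$, each value of $g$ occurs in at most seven stages of an episode. Writing $g_i$ for its value in stage $i$, we get
$$\sum_i2^{-g_i/4}=O(1).\tag{3}$$

## 6 Regret Analysis

From now on, $C$ denotes absolute constants that may change between occurrences. Fix a safe partition $\mathcal P$. After round $T$, set $\delta_t=0$ and treat the remaining time as one more phase.

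Consider an episode with $n\ge K$, and condition on its starting time. Let $e\le n$ be its last round. A window is *cut* if it meets two phases. Let $M$ be the total size of the cut windows contained in $[1,e]$. Appendix A proves three facts.

**Proposition 7** (False alarms). *With probability at least $3/4$, the episode raises no alarm during the phase in which it starts.*

**Proposition 8** (Regret of the base learner). $\mathbb E\sum_{t\le e}r_t(b_t)\le C(h+\mathbb EM)$.

**Proposition 9** (Cost of exploration). *The expected regret of the episode is at most $Ch+C\,\mathbb E\sum_{t\le e}r_t(b_t)$.*

We now deduce Theorem 4.

**Bounding the Regret of an Episode.** Intersect the phases with $[1,e]$. A cut window $J\subseteq[1,e]$ satisfies $\sqrt{|J|}=\sum_I|I\cap J|/\sqrt{|J|}$. Each phase meets at most two cut windows per level. Hence
$$M\le\sqrt K\sum_I\sum_j\frac{2\min\{|I|,m_j\}}{\sqrt{m_j}}\le C\sum_I\sqrt{K|I|}.$$
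The first and last of these phases contribute at most $Ch$, and the others lie wholly within the episode. An episode with $n<K$ has regret at most $n\le\sqrt{Kn}$. Let $\Sigma$ be the sum of $\sqrt n$ over the episodes started by round $T$. Propositions 8 and 9 give
$$\mathbb E[\mathrm{DR}(T)]\le C\sqrt K\Big(\mathbb E\Sigma+\sum_{I\in\mathcal P}\sqrt{|I|}\Big).$$

**Summing over Episodes.** Group the episodes into maximal runs with $n=1,4,16,\dots$. Suppose a run occupies $E\subseteq[1,T]$ and its last episode has nominal length $n$. It contributes at most $2\sqrt n$ to $\Sigma$, and $n\le3|E|$. There are three kinds of run.

- Runs ending in a false alarm, in the sense of Proposition 7, contribute at most $2\cdot\frac14\mathbb E\Sigma$ in expectation.
- The final run contributes at most $2\sqrt{3T}$.
- Every other run meets two phases. A phase meets at most two such runs, and $\sqrt{|E|}\le\sum_I\sqrt{|E\cap I|}$. These runs contribute at most $4\sqrt3\sum_I\sqrt{|I|}$.

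Since $\Sigma$ is bounded, we may rearrange to get $\mathbb E\Sigma\le C\sum_{I\in\mathcal P}\sqrt{|I|}$. This proves the first bound of Theorem 4. The rest follows from Definition 2 and the Cauchy–Schwarz inequality. ∎

## 7 Conclusion

Under SST∩STI, not knowing the significant shifts or the horizon costs only a constant factor in expected regret. The constant from our proof is very large, and we make no claim of practical performance. It remains to find a simpler algorithm with a moderate constant, and to determine the best high-probability bound.

## A Full Proof of Theorem 4

It remains to prove Propositions 7–9. We work within one episode.

### A.1 Conditioning

Give each cell of each monitor its own independent coins and duel outcomes. Its *experiment*, meaning the run of its one or two challengers on $G_J$, is then defined whether or not the algorithm performs it. The algorithm reveals one fresh duel per round, so its law is unchanged. The internal challenger is unaffected by whether the external one is actually run.

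We analyze each monitor under a conditioning that we call its *view*. Both views fix $\sigma$ and the assignment of rounds to tasks.

- **Coarse view.** Condition on the run of the other three tasks, with coarse alarms ignored. The *deadline* is the last round of that run. Put $t_0=1$.
- **Fine view of a stage** starting at $t_0$. Condition on the history before $t_0$. Condition also on the run that the other three tasks would have if the stage never ended. The *deadline* is the first round at which that run has a coarse alarm, has a third of $A$ expired, or reaches $n$. Only the frames used in this stage are considered.

A monitor affects the other tasks only by ending a stage or the episode. So in either view, the candidates and the reference are fixed up to the deadline, and the randomness of the frames considered keeps its law. We truncate experiments at the deadline.

Order the frames by their last round, breaking ties by decreasing $j$. Since $j-k_j$ is nondecreasing, any frame with larger $j$ that meets $Q$ lies in $Q$ and precedes it. Given the frames preceding $Q$, we therefore know the sets $G_J$ of its cells, and we know how much of $Q$ is played. Under this conditioning, the experiments in its cells are independent of one another and of its selection and seed.

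We have $\sum_{j'>j}q_{j'}\le2^{-j/2}/4$. For fixed nonnegative numbers $y_t$ on the monitor's rounds in a level-$j$ window $J$, Markov's inequality gives
$$\Pr\Big(\sum_{t\in G_J}y_t<\tfrac12\sum_ty_t\Big)\le2^{-j/2}/2.\tag{4}$$

### A.2 The Base Learner and the Challengers

Both use mirror descent with the divergence $\mathrm{Br}(q,p)=\sum_c(\sqrt{q_c}-\sqrt{p_c})^2/\sqrt{p_c}$. Suppose $p=x^{-2}$ and $x+v>0$, and let $p'$ be the Bregman projection of $(x+v)^{-2}$ on a closed convex set containing $q$. The three-point identity and the Pythagorean inequality give
$$\langle p-q,v\rangle\le\mathrm{Br}(q,p)-\mathrm{Br}(q,p')+\sum_c\frac{v_c^2}{x_c^2(x_c+v_c)}.\tag{5}$$
The shifts $\mu_t$ perform this projection, on the simplex for the base learner and on $\{\sum_cp_c\le\frac12\}$ for a challenger.

For a set $E$ of rounds, let $B(E)$ be the sum of $r_t(b_t)$ over the coarse monitor's rounds in $E$. Let $B_a(E)$ be the sum of $r_t(a)$ over the fine monitor's rounds in $E$.

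**Lemma 10.** *For each period $\Pi$ and each $a\in A$ there is $\Xi_{\Pi,a}\ge0$ with*
$$B(\Pi)\le2B_a(\Pi)+\Xi_{\Pi,a},\qquad\mathbb E[\Xi_{\Pi,a}\mid\text{past before }\Pi]\le C16^{-g}h .$$
*The constant does not depend on $Z$.*

*Proof.* Let $\bar\ell_t(c)=\frac14(\frac12-\delta_t(c,b_t))$. Since $\delta_t(b_t,b_t)=0$, (1) gives
$$\langle b_t,\bar\ell_t\rangle-\bar\ell_t(a)\ge\tfrac14r_t(b_t)-\tfrac12r_t(a).$$
The left side is a sum of three terms. We show that the largest partial sum of each, over the period, has mean at most $C\sqrt{|A|N}$.

- The term $\langle b_t,\bar\ell_t-\hat\ell_t\rangle$ is bounded and has conditional mean at most $\gamma|A|$. Apply Doob's inequality to its martingale part.
- By (5), the partial sums of $\langle b_t,\hat\ell_t\rangle-\hat\ell_t(a)$ are at most $2\sqrt{|A|N}+N^{-1/2}\sum_{t,c}b_t(c)^{3/2}\hat\ell_t(c)^2$. Each round adds at most $\sqrt{|A|}$ to the mean of this last sum.
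- For $\hat\ell_t(a)-\bar\ell_t(a)$, the inequality $z/(1+z)\le\log(1+z)$ gives $\mathbb E_t\exp(\gamma\hat\ell_t(a))\le1+\gamma\bar\ell_t(a)$. So the exponential of $\gamma$ times the partial sum is a supermartingale. By Ville's inequality, the largest partial sum has mean at most $1/\gamma$.

Finally, $B$ and $B_a$ differ from $\frac14\sum r_t(b_t)$ and $\frac14\sum r_t(a)$ by martingales with bounded increments. This adds $C\sqrt N$. To conclude, note that $\sqrt{|A|N}\le16^{-g}h$. ∎

Let $E$ be $[1,n]$, or a window of level at most $2g$ that starts in a stage with parameter $g$. The played part of $E$ is a union of periods, because $g$ never decreases. A stage has at most two periods shorter than $N$, and $N$ decays geometrically along the stages. So the values of $N$ over these periods add up to at most $C|E|$. Since $16^{-g}h=Nh/n$,
$$\sum_{\Pi\subseteq E}16^{-g(\Pi)}h\le C|E|h/n\le C\sqrt{K|E|}.\tag{6}$$

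Now consider a challenger on $G\subseteq J$, with $G$, the candidates and the reference all fixed. Write $m=|J|$ and $R(c)=\sum_{t\in G}w_tr_t(c_t)$. Let $\pi_t$ be the law of its own arm on a turn. Define
$$F=\frac12\sum_{t\in G}w_t\big(r_t(\beta_t)-\delta_t(\pi_t,\beta_t)\big),\qquad
\Psi(c)=\sum_{t\in G}\frac{r_t(c_t)}{\big(\sqrt{2|S|}+\sum_{v\in G,\,v<t}\eta_vr_v(c_v)\big)^2}.$$
By (1), $F\ge0$. The score can be written as
$$X=\tfrac12R(\beta)-F+\xi,\tag{7}$$
where $\xi$ is a martingale sum with $\mathbb E\xi^2\le m/4$, by (2).

**Lemma 11.** *(a) For every candidate $c$, $\mathbb EF\le5s(J)+R(c)$.*

*(b) The expected regret of the challenger's duels is at most $C\sum_c\Psi(c)+CR(\beta)$.*

*Proof.* Number the rounds of $G$ consecutively. We have $x_t(c)\ge\sqrt2$ and
$$\hat\delta_t(c)\ge-\tfrac12,\qquad\mathbb E_t\hat\delta_t(c)=\delta_t(\beta_t,c_t),\qquad\mathbb E_t\hat\delta_t(c)^2\le x_t(c)^2.$$

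(a) Apply (5) with $v=\eta_t\hat\delta_t$, and with $q$ placing mass $\frac12$ on $c$. The initial divergence is at most $\sqrt{2|S|}$. Since $x+v\ge x/2$, the last term of (5) has mean at most $2\eta_t^2\sum_{c'}\sqrt{p_t(c')}\le\eta_t^2\sqrt{2|S|}$. Also $\sum_{c'}p_t(c')\delta_t(c'_t,\beta_t)=\frac12\delta_t(\pi_t,\beta_t)$. Summing and using (2),
$$\frac12\,\mathbb E\sum_tw_t\big(\delta_t(c_t,\beta_t)-\delta_t(\pi_t,\beta_t)\big)\le3\sqrt{2|S|m}\le5s(J).$$
Now use $\delta_t(c_t,\beta_t)\ge r_t(\beta_t)-2r_t(c_t)$.

(b) Fix $c$ and drop it from the notation. Put $\nu_t=r_t(c_t)$, $\rho_t=r_t(\beta_t)$ and
$$\psi_t(x)=\sum_{t'\ge t}\nu_{t'}\Big(x+\sum_{t\le v<t'}\eta_v\nu_v\Big)^{-2}.$$
This function is nonincreasing, and $\psi_1(x_1)=\Psi(c)$. With $y=x_t+\eta_t\nu_t$, we have $\psi_t(x_t)=\nu_tp_t+\psi_{t+1}(y)$.

Let $\Delta=\eta_t(\hat\delta_t-\nu_t)$. Then $x_{t+1}\ge y+\Delta\ge y/3$. By (1), $\mathbb E_t\Delta\ge-2\eta_t\rho_t$. Also $\mathbb E_t\Delta^2\le3\eta_t^2y^2$.

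Since $\eta_v\ge m^{-1/2}$ and $\eta_v\nu_v\le y$, comparison with an integral gives
$$|\psi_{t+1}'(y)|\le16\sqrt m\int_0^\infty(y+z)^{-3}\,dz\le8\sqrt m\,p_t .$$
On $[y/3,\infty)$ we have $\psi''_{t+1}\le C\psi_{t+1}(y)/y^2$. Taylor's theorem now yields
$$\mathbb E_t\psi_{t+1}(x_{t+1})\le(1+C\eta_t^2)\big(\psi_t(x_t)-\nu_tp_t\big)+16w_t\rho_tp_t .$$
Divide by $\prod_{v\le t}(1+C\eta_v^2)$, which is bounded by (2), and sum over $t$. This gives
$$\mathbb E\sum_t\nu_tp_t\le C\Psi(c)+C\,\mathbb E\sum_tw_t\rho_tp_t.$$
Sum over $c$. The draws from the reference add at most $R(\beta)$. ∎

### A.3 Tests and Chains

**Lemma 12.** *Fix a view, a cell $J$ and its set $G_J$, and write $s=s(J)$. In the coarse view, let $J$ be coarse. Assume $Z\ge22$.*

*(a) The cell is positive with probability at most $(R(\beta)+6s)/(Zs)$. In the fine view, for any $a\in A$, the events that it is positive and that it accuses $a$ each have probability at most $(R(\tilde a)+6s)/(Zs)$.*

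*(b) Suppose some arm is safe on $J$. In the coarse view, if $R(\beta)\ge40Zs$, the cell is positive with probability at least $\frac12$. In the fine view, if $R(\tilde a)\ge40Zs$, then with probability at least $\frac12$ the cell is positive, accuses $a$, or accuses at least half of $A$.*

*Proof.* If some arm is safe on $J$, then $\mathbb EF^{\rm ex}\le9s$ by Lemma 11(a) and (2). Both claims for the coarse view follow from (7) and Markov's inequality.

In the fine view, let $\pi_t$ refer to the internal challenger. Put
$$F_a=\tfrac12\sum_{t\in G_J}w_t\big(r_t(\tilde a_t)-\delta_t(\pi_t,\tilde a_t)\big)\ge0.$$
The averages of $F_a$ and $R(\tilde a)$ over $A$ are $F^{\rm in}$ and $R(\beta)$. Moreover,
$$X^{\rm ex}-X^{\rm in}=F^{\rm in}-F^{\rm ex}+\xi^{\rm ex}-\xi^{\rm in},\qquad X_a=\tfrac12R(\tilde a)-F_a+\xi_a,$$
where $\mathbb E\xi_a^2\le|A||J|/4\le s^2/4$. Part (a) follows from Lemma 11(a) and Markov's inequality.

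For (b), two uses of (1) show that, for all $a'\in A$,
$$F_a\le\sum_{t\in G_J}w_tr_t(\pi_t)\le R(\tilde a')+2F_{a'}.\tag{8}$$
The variable
$$F^{\rm ex}+|\xi^{\rm ex}|+|\xi^{\rm in}|+|\xi_a|+\frac1{|A|}\sum_{a'}|\xi_{a'}|$$
has mean at most $11s$. So it is at most $Zs$ with probability at least $\frac12$.

On that event, suppose the cell is not positive and accuses fewer than half of $A$. Then $F_{a'}+|\xi_{a'}|$ has average at most $2Zs$ over $A$. Hence some unaccused $a'$ has $F_{a'}+|\xi_{a'}|\le4Zs$, and for this arm $R(\tilde a')\le10Zs$. By (8), $F_a\le18Zs$. Therefore $X_a\ge20Zs-18Zs-Zs=Zs$, and the cell accuses $a$. ∎

**Lemma 13.** *The following hold in a $j$-frame.*

*(a) There are at most $16^{96f}$ dense sets of $f$ cells, and none if $f<k_j/96$.*

*(b) At most $8^{25l}$ chains with $l+1$ members end at a given cell.*

*(c) In any set $\mathcal C$ of cells, at least $|\mathcal C|-\operatorname{an}(\mathcal C)/24$ members start a complete chain within $\mathcal C$.*

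*Proof.* (a) A nonempty set has at least $k_j$ ancestors in the frame. It is determined by recording, for each of these ancestors in depth-first order, which of its four children are used.

(b) There are at most $2^{25l}$ tuples $(d_1,\dots,d_l)$ with sum at most $24l$. Given $d_i$ and $J_{i+1}$, there are at most $4^{d_i+1}$ choices of $J_i$.

(c) This is the classical ballot argument. List $\mathcal C$ in order. The steps $1-d_l/24$ are at most 1, and their sum is $|\mathcal C|-\operatorname{an}(\mathcal C)/24$. Scan them from the left. If all partial sums from the current index are nonnegative, that index starts a complete chain, and we remove its step. Otherwise we remove an initial block with negative sum. The total is therefore at most the number of removals of the first kind. ∎

### A.4 False Alarms: Proof of Proposition 7

Let $u$ be safe on the phase in which the episode starts. Replace all later gaps by zero. This changes nothing during the phase, and it makes $u$ safe throughout. It suffices to bound the probability of any alarm in the modified environment.

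*Audit.* Consider the increments added to $z_u$, before truncation at zero. Their conditional means sum to at most $h/(4K)$ on any interval. Their martingale part has variance at most $n/(16K)=(h/(4K))^2$. Doob's inequality gives $\mathbb E\max_tz_u\le2h/K$. So $u$ expires with probability at most $2/Z$.

*Fine cells.* Consider a frame during which $u$ is active and unexpired. By Lemma 12(a) and (2), each cell is positive with probability at most $10/Z$. The same bound holds for accusing $u$. Different cells are independent given the view and the preceding frames, and these also determine whether the frame starts in the stage.

*Coarse cells.* Here we condition only on the past before a coarse cell $J$ of level $j$, including the experiments of earlier cells. For $\lambda\le k_j$, let $J^\lambda$ be the initial subwindow of $J$ of level $j+\lambda\le2g$. Suppose $J$ is played to its end with $u$ active. Lemma 10 then gives
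$$R(\beta)\le\sum_\lambda2^{\lambda/2}B(J^\lambda)\le\sum_\lambda2^{\lambda/2}\Big(2s(J^\lambda)+\sum_{\Pi\subseteq J^\lambda}\Xi_{\Pi,u}\Big),$$
where only periods with $u$ active are summed. By (6), the right side has conditional mean at most $Cs(J)$. By (7) and Markov's inequality, the conditional probability that $J$ is so played and is positive is at most $\epsilon:=C_1/Z$. Here $C_1\ge10$ does not depend on $Z$.

*Union bound.* Put $\zeta=16^{96}\epsilon$, and assume $\zeta\le\frac12$. If $u$ does not expire, an alarm requires a dense set of cells of one of the three kinds just considered. Indeed, without a dense set accusing $u$, the active set never empties. At most $4^j$ $j$-frames start in $[1,n]$, and each starts in at most one stage. By Lemma 13(a),
$$\Pr(\text{alarm})\le\frac2Z+6\sum_{j\ge0}4^j\zeta^{\max\{1,\,k_j/96\}} .$$
This tends to zero as $Z\to\infty$, by dominated convergence. Fix $Z\ge22$ so that it is at most $\frac14$ and $\zeta\le\frac12$. ∎

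### A.5 Regret of the Base Learner: Proof of Proposition 8

We first bound how much regret can pass a monitor unnoticed. The following notation treats both monitors together.

- In the coarse view, put $\theta=e$ and $j_0=0$. Call $J$ *heavy* if $B(J)\ge80Zs(J)$.
- In the fine view, fix $a\in A$ and put $j_0=g$. Let $\theta$ be the earlier of the last round of the stage and the round in which $a$ is marked. Call $J$ *heavy* if $B_a(J)\ge80Zs(J)$.

A window of level at least $j_0$ is *interior* if its frame lies in $[t_0,\theta)$. The other windows of these levels that meet $[t_0,\theta]$ belong to at most two frames per level. Their total size is at most
$$2\sum_{j\ge j_0}4^{k_j}2^{-j}h\le C2^{-j_0/4}h.\tag{9}$$

**Lemma 14.** *Let $\mathcal H$ be a family of heavy uncut windows that is determined by the view. Suppose its members are coarse in the coarse view, and have level at least $g$ in the fine view. Let $\mathcal H^\circ$ be its interior members. Let $\mathcal U$ be the windows that strictly contain a member of $\mathcal H^\circ$ and lie in that member's frame. Then, given the view,*
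$$\mathbb Es(\mathcal H^\circ)\le\tfrac12\mathbb Es(\mathcal U)+Ch\big(2^{-j_0/4}+p_{\rm al}\big).$$
*Here $p_{\rm al}$ is the probability that the monitor raises an alarm during the episode (coarse view) or the stage (fine view).*

*Proof.* Discard the members whose frame starts before $t_0$, ends after the deadline, or ends after $a$ expires. They are never interior.

Call a member a *hit* if the event in Lemma 12(b) occurs. By (4), Lemma 12(b) and $w_t\ge1$, this has probability at least $\frac14$. It is independent of the event that its frame starts by round $\theta$, which depends only on frames that ended earlier. Together with (9), this gives
$$\mathbb Es(\mathcal H^\circ)\le4\,\mathbb Es(\text{hits in }\mathcal H^\circ)+C2^{-j_0/4}h.\tag{10}$$

For a $j$-frame $Q$, let $\mathcal H_Q$ be its cells in $\mathcal H$. Let $\chi_Q$ be the number of its cells that start a complete chain of positive cells. Let $E_Q$ be the event that $Q$, if selected, would mark $a$ or at least a third of $A$. This event is empty in the coarse view. We count the three kinds of hit in $\mathcal H_Q$.

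- By Lemma 13(c), at most $\chi_Q+\operatorname{an}(\mathcal H_Q)/24$ are positive.
- If more than $\operatorname{an}(\mathcal H_Q)/24$ accuse $a$, they form a dense set, so $E_Q$ holds.
- Suppose more than $\operatorname{an}(\mathcal H_Q)/24$ each accuse at least half of $A$. By averaging, at least a third of the arms are each accused by at least a quarter of these cells. Any such subset of the cells is dense, so $E_Q$ holds.

The number of hits is therefore at most $\operatorname{an}(\mathcal H_Q)/8+\chi_Q+4^{k_j}\mathbf 1_{E_Q}$. We multiply by $2^{-j}h$ and sum over the frames in $[t_0,\theta)$.

A window $W\in\mathcal U$ is counted at most once for each $j$ greater than its level, and these values of $2^{-j}h$ sum to at most $s(W)$. So the first term contributes at most $s(\mathcal U)/8$.

Call $Q$ *decisive* if its seed starts a complete chain of positive cells, or if it is selected and $E_Q$ holds. Let $U_Q$ be the event that $Q$ ends by round $\theta$ and no preceding frame is decisive. This event is determined by the preceding frames, and it holds whenever $Q$ ends before $\theta$. The events $U_Q\cap\{Q\text{ is decisive}\}$ are disjoint. Hence
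$$\sum_Q\frac{2^{-j}}{10}\,\mathbb E[\chi_Q\mathbf 1_{U_Q}]\le p_{\rm al},\qquad\sum_Qq_j\Pr(U_Q\cap E_Q)\le1 .$$
So the second term contributes at most $10hp_{\rm al}$ in expectation. The third contributes at most $\max_{j\ge j_0}4^{k_j}2^{-j}h/q_j\le10\cdot2^{-j_0/4}h$. Substituting in (10) proves the lemma. ∎

**Decomposing the Regret.** A window $J\ni t$ is *saturated at $t$* if it is cut, or is not coarse, or has $B(J\cap[1,t])\ge80Zs(J)$. Let $g(t)$ be the stage parameter in round $t$. The round is *deep* if all windows of level less than $g(t)$ that contain it are saturated at $t$.

Let $\mathcal O$ consist of the windows $J$ with the following property. For some round $t\in J\cap[1,e]$, the level of $J$ is less than $g(t)$, and $J$ and all its ancestors are saturated at $t$. This family is closed under taking ancestors.

Let $\mathcal O^+$ consist of the children of members of $\mathcal O$, together with the level-0 windows that meet $[1,n]$. Four children have twice the size of their parent, so $s(\mathcal O^+)\le2s(\mathcal O)+2h$.

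**Bounding Rounds That Are Not Deep.** Charge such a round to the largest unsaturated window that contains it. This window $J$ belongs to $\mathcal O^+$, and the rounds charged to it contribute less than $80Zs(J)$ to $B$. Thus
$$B(\text{rounds that are not deep})\le80Zs(\mathcal O^+).\tag{11}$$

A member of $\mathcal O$ that is not coarse is of one of two types. Either it starts before round 1, or it has level at least $g_i$ and contains the last round of the stage $i$ in which it starts. By (3), these members have total size at most $Ch$.

In the coarse view, define $\mathcal O'$ like $\mathcal O$, with the deadline in place of $e$. Let $\mathcal H$ be its coarse uncut members. They are heavy and determined by the view. The windows of $\mathcal U$ lie in $\mathcal O'$ and end before $e$, so they lie in $\mathcal O$. By (9), $s(\mathcal O)\le s(\mathcal H^\circ)+M+Ch$. Lemma 14 then gives $\mathbb Es(\mathcal O)\le\frac12\mathbb Es(\mathcal O)+\mathbb EM+Ch$. Therefore
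$$\mathbb Es(\mathcal O)+\mathbb Es(\mathcal O^+)\le C(h+\mathbb EM).\tag{12}$$

**Bounding Deep Rounds.** Take the fine view of stage $i$. Let $\mathcal D$ be the level-$g_i$ windows that contain a deep round of the conditioned run between $t_0$ and the deadline. This family is determined by the view. Let $\mathcal D_i$ be its members that meet the actual stage. Let $\Gamma_i$ be the set of rounds of the stage that they cover. Then $\Gamma_i$ is a union of periods and contains every deep round of the stage.

A member of $\mathcal D_i$ that lies within the stage contains an actual deep round. It therefore belongs to $\mathcal O^+$, and its strict ancestors belong to $\mathcal O$. At most two members do not lie within the stage. By (3),
$$\sum_is(\mathcal D_i)\le s(\mathcal O^+)+Ch.\tag{13}$$

Fix $a\in A$. Build a family of windows by starting from $\mathcal D$, keeping a window if it is cut or heavy, and repeating with the children of each kept window. Let $\mathcal H$ be the uncut kept windows. Let $\mathcal T$ be the kept windows that meet $[t_0,\theta]$.

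Single rounds are never kept. So each round of $\Gamma_i\cap[t_0,\theta]$ lies in a window that is not heavy, and that either belongs to $\mathcal D_i$ or is a child of a member of $\mathcal T$. Hence
$$B_a(\Gamma_i\cap[t_0,\theta])\le80Z\big(s(\mathcal D_i)+2s(\mathcal T)\big).\tag{14}$$

Let $\mathcal O_i$ be the members of $\mathcal O$ within stage $i$, and let $M_i$ be the total size of the cut windows within it. Then $\mathcal U\subseteq\mathcal T\cup\mathcal O_i$. By (9), $s(\mathcal T)\le s(\mathcal H^\circ)+M_i+C2^{-g_i/4}h$. Apply Lemma 14 and rearrange:
$$\mathbb Es(\mathcal T)\le\mathbb Es(\mathcal O_i)+2\,\mathbb EM_i+Ch\big(2^{-g_i/4}+p_{\rm al}\big).\tag{15}$$

Write $\theta_a$ to show the dependence of $\theta$ on $a$. More than two thirds of the arms in $A$ are unmarked before the last round of the stage, and for these arms $\theta_a$ is that round. Averaging Lemma 10 over them, and using that all terms are nonnegative,
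$$B(\Gamma_i)\le\frac3{2|A|}\sum_{a\in A}\Big(2B_a(\Gamma_i\cap[t_0,\theta_a])+\sum_{\Pi\text{ in stage }i}\Xi_{\Pi,a}\Big).$$

Take expectations, insert (14) and (15), and sum over the stages. The families $\mathcal O_i$ are disjoint, $\sum_iM_i\le M$, and at most one stage has an alarm. By (3), (6), (12) and (13), we get $\mathbb E\sum_iB(\Gamma_i)\le C(h+\mathbb EM)$.

Adding (11) gives $\mathbb EB([1,e])\le C(h+\mathbb EM)$. The task of round $t$ is independent of $b_t$ and of the event $\{t\le e\}$. So $\mathbb E\sum_{t\le e}r_t(b_t)=4\,\mathbb EB([1,e])$, which proves Proposition 8. ∎

### A.6 Cost of Exploration: Proof of Proposition 9

Fix a monitor. For each window $J$, let $\Psi_J=\sum_{a\in[K]}\Psi(a)$, computed for the external challenger on $G_J\cap[1,n]$. Truncating the experiment earlier can only decrease this quantity. The next lemma is a packing estimate of Carleson type. It is what removes the cost of having many scales.

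**Lemma 15.** *We have $\Psi_J\le Cs(J)$, and*
$$\mathbb E\sum_j2^{-j}\sum_{J\text{ of level }j}\Psi_J\le Ch .$$

*Proof.* Condition on the assignment of tasks and fix an arm $a$. Let $\nu_t=r_t(a)$ on the monitor's rounds in $[1,n]$, and $\nu_t=0$ elsewhere. Write $\nu(E)=\sum_{t\in E}\nu_t$ and $\phi(z)=z/(1+z)$.

*Step 1: a telescoping bound.* Put $f_\ell(y)=\sum_{v\in\mathbb Z}\phi\big(y\,\nu([v,v+\ell))\big)$. Splitting an interval into quarters and using concavity gives $f_{4\ell}(y)\ge f_\ell(4y)$.

Fix $c>0$. Let $u_\ell=f_\ell(c/\sqrt\ell)$ for $\ell=1,4,\dots,n$, and let $u_{1/4}=0$. Then $u_\ell\le2n$ and $f_{\ell/4}(c/\sqrt\ell)\ge u_{\ell/16}$. Hence
$$\sum_{\ell=4,16,\dots,n}\big(f_\ell(c/\sqrt\ell)-f_{\ell/4}(c/\sqrt\ell)\big)\le\sum_\ell(u_\ell-u_{\ell/16})\le4n.\tag{16}$$

*Step 2: one layer.* Consider layer $\lambda$ of a level-$j$ window $J$, with rate $\eta$. Let $\alpha$ be the $\nu$-mass of the part of $J$ before the layer, and let $\omega$ be that of the layer, both multiplied by $\eta/\sqrt{2K}$. Define $\alpha',\omega'$ in the same way, counting only rounds of $G_J$.

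Earlier rates are at least $\eta$. For $y\ge1$ we have $\nu_t/y^2\le\frac2\eta\big(\frac1y-\frac1{y+\eta\nu_t}\big)$. So the layer contributes to $\Psi(a)$ at most
$$2^{-\lambda/2}\sqrt{2m_j/K}\,\big[\phi(\alpha'+\omega')-\phi(\alpha')\big].\tag{17}$$
The bracket is at most 1. Summing over layers and arms gives $\Psi_J\le Cs(J)$.

Since $\phi(\alpha+\omega)-\phi(\alpha)=\omega/((1+\alpha)(1+\alpha+\omega))$, the bracket is also at most
$$4\big[\phi(\alpha+\omega)-\phi(\alpha)\big]+\mathbf 1\{\alpha'<\alpha/2\}.\tag{18}$$

*Step 3: summing.* Because $\sigma$ is uniform, each integer starts a level-$j$ window with probability $1/m_j$. At most $2n$ starts give a window that meets $[1,n]$. Also $2^{-j}\sqrt{2m_j/K}/m_j=\sqrt2/h$. So the contribution of arm $a$ is at most $\sqrt2/h$ times the sum, over levels, starts and layers, of $2^{-\lambda/2}$ times the expected bracket in (17).

The earliest layer has $\lambda=\min\{k_j,D-j\}$. These layers contribute at most $2n\sum_j(2^{-k_j/2}+2^{-(D-j)/2})\le Cn$ to the sum.

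Any other layer $\lambda$ consists of the positions in $(\ell/4,\ell]$, where $\ell=4^{-\lambda}m_j\ge4$. It has $\eta/\sqrt{2K}=c_\lambda/\sqrt\ell$, where $c_\lambda=2^{-\lambda/2}/\sqrt{2K}$ does not depend on $j$. For fixed $\lambda$, (16) bounds the sum of the first term of (18), over levels and starts, by $16n$. By (4), the second term adds at most $n\sum_j2^{-j/2}$. The factors $2^{-\lambda/2}$ are summable.

Each arm thus contributes at most $Cn/h$, and $Kn/h=h$. ∎

**Cost of One Frame.** Fix a view and a $j$-frame $Q$, and condition on the preceding frames. Restrict the sets $G_J$ to the played part of $Q$. Write $R_J$ for the resulting value of $R(\beta)$ on the cell $J$. Whether a cell is examined is independent of its own experiment, so Lemma 11(b) applies to each cell.

Suppose first that $R_J\le s(J)$ for all cells. By Lemma 12(a), each is positive with probability at most $7/Z\le\epsilon$. By Lemma 13(b), a given cell is examined with probability at most
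$$\frac{2^{-j}}{10}\sum_{l\ge0}(8^{25}\epsilon)^l\le2^{-j}.$$
Otherwise some cell has $R_J>s(J)$, and Lemma 15 gives $\sum_J\Psi_J\le C4^{k_j}\sum_JR_J$.

In both cases, nothing is played unless $Q$ is selected, which has probability $q_j$. For the internal challenger, bounding each denominator below by $2|A|$ gives $\sum_c\Psi(c)\le R_J$. The expected regret of all duels played for $Q$ is therefore at most
$$C2^{-j}\sum_J\Psi_J+Cq_j4^{k_j}\sum_JR_J\le C2^{-j}\sum_J\Psi_J+C2^{-j/4}\sum_{t\in Q\text{ played}}r_t(\beta_t),$$
where we used $w_t\le2^{k_j/2}$.

Sum over frames and apply Lemma 15. The coarse monitor costs at most $Ch+C\,\mathbb E\sum_{t\le e}r_t(b_t)$. Writing $A_i$ for the active set of stage $i$, the fine monitor costs at most
$$Ch+C\,\mathbb E\sum_i\frac{2^{-g_i/4}}{|A_i|}\sum_{a\in A_i}\ \sum_{t\in\text{stage }i}r_t(\tilde a_t).\tag{19}$$

**Cost of the Stand-ins and the Audit.** While $a$ is active and unexpired, the increment added to $z_a$ has conditional mean at least $(r_t(a)-2r_t(b_t))/(4K)$, by (1). On any interval, these increments sum to at most $Zh/K+\frac12$. Let $E$ be a stage or the whole episode. Since $h\ge K$, optional stopping gives, conditionally on the past before $E$,
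$$\mathbb E\sum_{t\in E}r_t(a)\mathbf 1\{a\text{ active and unexpired}\}\le Ch+2\,\mathbb E\sum_{t\in E}r_t(b_t).$$

Taking $E$ to be the episode and averaging over $a\in[K]$ bounds the cost of the audit. Taking $E$ to be a stage bounds the conditional mean of $\sum_tr_t(\tilde a_t)$ by $Ch+3\,\mathbb E\sum_{t\in E}r_t(b_t)$. By (3), the quantity (19) is then at most $Ch+C\,\mathbb E\sum_{t\le e}r_t(b_t)$.

All remaining duels are between two draws from $b_t$. This proves Proposition 9 and completes the proof of Theorem 4. ∎
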